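\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{framed}
\usepackage[framed]{ntheorem}
\newframedtheorem{frm-thm}{Theorem}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue}

\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\hG{\widehat G}
\def\Ov{\operatorname{Ov}}
\def\Re{\operatorname{Re}}

\begin{document}

\title{Completeness of the higher Nishimori representation over finite groups: From the failure of the second Griffiths inequality to learning phases without a fusion hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the higher Nishimori manifold, the learnability of electric charges in a weakly measured quantum double equals a correlation function of a ferromagnet with group valued spins. The identity holds because the ferromagnet is the overlap of two conditionally independent replicas. We show that this representation is the only constraint that holds for all finite groups. For every finite group $G$, a law of finitely many $G$ valued spins is a limit of marginals of ferromagnets over finite extensions of $G$ if and only if it is a mixture of replica overlaps. In particular, the second Griffiths inequality fails for some finite non-Abelian group, on a planar graph with nonnegative character couplings. The failure persists at long distances. For every subgroup $H\leq G$, we construct a finite extension of $G$ and periodic couplings on the square lattice for which a charge of $G$ is learnable, between sites of the period lattice, exactly when it has a nonzero $H$-fixed vector. These charges need not be closed under fusion. We also construct a periodic model in which increasing the matched deformation and measurement strengths destroys long range learnability. The constructions use large groups and edge dependent couplings, some of which vanish.
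\end{abstract}

\tableofcontents

\section{Introduction}

The electric charges of the quantum double $D(G)$ are labeled by irreducible representations of a finite group $G$~\cite{Kitaev}. When a deformed code state is weakly measured, the record may determine the open strings of some charges over long distances and leave others undetermined. A basic problem is to find the rules that govern which charges can be learned together.

Such questions can be translated into classical statistical mechanics~\cite{Dennis,NJ,Putz}. For Gaussian measurements whose strength matches the deformation, the learning correlator of the toric code equals the correlator of the clean Ising model~\cite{Patil,WDN}; see also~\cite{Nishimori}. Wiese, Das and Nahum~\cite{WDN} stressed that on this \emph{higher Nishimori line} the overlap of two replicas has exactly the clean distribution. Ebisu and Honda~\cite{EH} extended the correlator identity to CSS codes and to all finite group quantum doubles, and combined it with correlation inequalities to obtain a hierarchy of learnability. For CSS codes they need only nonnegative couplings. For quantum doubles they also assume that each interaction is a nonnegative combination of indicators of normal subgroups, and they conclude that the learnable charges are closed under fusion.

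Whether the extra assumption can be dropped is tied to an old question about ferromagnets. The second Griffiths inequality~\cite{Griffiths,KS} says that interaction terms are positively correlated, so that correlations increase with the couplings. Ginibre~\cite{Ginibre} proved it for Abelian groups. His sufficient condition fails for vector spins with three or more components~\cite{Sylvester}, but that does not refute the inequality itself; see~\cite{Abdesselam} for a discussion. For spins in a general finite group with nonnegative character couplings, we know of no earlier proof or counterexample.

In this work, we determine all the constraints that hold for every finite group. Fix $G$, and regard its charges as charges of a larger group $\hG$ with a surjection $\hG\to G$. Allow any finite $\hG$, any finite graph and any nonnegative edge dependent couplings. We prove that the closure of the set of joint laws of $k$ marked spins, projected to $G$, is precisely the set of mixtures of replica overlaps (Theorem~\ref{th:complete}). The higher Nishimori representation is therefore complete. For $k=2$, finite pieces of the square lattice suffice.

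The proof starts from a violation of the second Griffiths inequality (Theorem~\ref{th:seed}), obtained from an exact calculation with the 24 Hurwitz unit quaternions. The violation is tiny, but it can be amplified into an exclusion rule: among several ferromagnetic constraints, exactly one is imposed. Two such rules are enough to produce any overlap law.

We then turn to long distances, using periodic couplings on the square lattice and strings that end on the period lattice. For any subgroup $H\leq G$, a suitable extension $\hG$ has a phase in which the learnable charges of $G$ are those with a nonzero $H$-fixed vector (Theorem~\ref{th:phase}). For instance, the two dimensional charge of $S_3$ can be learnable while the sign charge in its square is not. Thus the assumption of~\cite{EH} cannot be replaced by nonnegativity of the couplings for general finite groups. We also find a model that loses long range learnability when couplings are increased along the higher Nishimori manifold (Theorem~\ref{th:reentrant}).

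Sec.~\ref{sec:setup} reviews the learning problem and introduces overlap laws. Sec.~\ref{sec:seed} gives the counterexample, and Sec.~\ref{sec:complete} proves completeness. Sec.~\ref{sec:lattice} treats the square lattice, and Sec.~\ref{sec:outlook} lists open problems. The planar embedding and the contour estimates are carried out in the appendices.

\section{From quantum doubles to replica overlaps}\label{sec:setup}

All groups and graphs in this paper are finite, and graphs may have multiple edges. We write $\one\{\cdot\}$ for an indicator.

\subsection{Ferromagnets and the learning correlator}

For a group $W$, let $\mathcal P(W)$ be the cone of real positive definite class functions. Equivalently, its elements are
\begin{equation}\label{eq:V}
V(u)=\sum_{\rho\in\operatorname{Irr}(W)}K_\rho\,\frac{\Re\chi_\rho(u)}{d_\rho},\qquad K_\rho\geq0 .
\end{equation}
A \emph{ferromagnet over $W$} consists of a graph, an interaction $V_e\in\mathcal P(W)$ on each edge, and the distribution
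\begin{equation}\label{eq:ferro}
P_K(\bm g)\propto\exp\Big[\sum_{e=(i,j)}V_e(g_j^{-1}g_i)\Big],\qquad g_i\in W .
\end{equation}
This is the Born distribution of the deformed ground state of $D(W)$ in the pure gauge sector, with edge variables $u_e=g_ig_j^{-1}$.

The protocol of~\cite{EH} records each real and imaginary entry of $D^\rho(u_e)/\sqrt{d_\rho}$ with independent Gaussian noise of variance $1/\Delta_{e,\rho}$. The value $\Delta_{e,\rho}=0$ means that no measurement is made. The learning correlator of a charge $\lambda$ is
\begin{equation}
Q_\lambda(i,j)=\frac1{d_\lambda}\,\E\,\big\|\,\E[D^\lambda(g_ig_j^{-1})\mid\text{record}]\,\big\|_{\rm F}^2 .
\end{equation}
We always work on the higher Nishimori manifold, $\Delta_{e,\rho}=K_{e,\rho}$ for all $e$ and $\rho$. There~\cite[Sec.~5.2]{EH},
\begin{equation}\label{eq:HN}
Q_\lambda(i,j)=\frac1{d_\lambda}\sum_{\bm g}P_K(\bm g)\,\chi_\lambda(g_j^{-1}g_i).
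\end{equation}
Suppose in addition that each $V_e$ is a constant plus a nonnegative combination of indicators of normal subgroups. Then~\cite[Sec.~5.3]{EH} gives
\begin{equation}\label{eq:EH}
Q_\nu\geq Q_\lambda\quad\text{if }\ker D^\lambda\subseteq\ker D^\nu,\qquad
Q_\nu\geq Q_\lambda Q_\eta\quad\text{if }\nu\text{ occurs in }\lambda\otimes\eta .
\end{equation}
We will not make this assumption.

The cone $\mathcal P(W)$ contains the characters of real representations and the indicators of normal subgroups, and it is preserved by pullback along homomorphisms. We will also use the following standard fact.
\begin{itemize}
\item[(E)] Let $A$ be a normal subgroup of $W$. A real positive definite function on $A$ that is invariant under conjugation by $W$, extended by zero, belongs to $\mathcal P(W)$.
\end{itemize}

\subsection{Overlap laws}

Call a probability distribution $p$ on $G^k$ \emph{invariant} if it is unchanged by simultaneous left multiplication. Draw $\bm\sigma$ and $\bm\sigma'$ independently from $p$, and let $\Ov(p)$ be the law of $(\sigma'_a\sigma_a^{-1})_{a=1}^k$. Define
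\begin{equation}
\mathcal O_k(G):=\operatorname{conv}\{\Ov(p):p\text{ invariant}\}.
\end{equation}
This is a compact convex set, and we call its elements \emph{overlap laws}. Each gives positive mass to $(1,\ldots,1)$.

We recall the representation behind~\eqref{eq:HN}, following~\cite{WDN,EH}. By~\eqref{eq:V}, there are real vectors $\bm f_e(u)$ of constant norm with $V_e(u'u^{-1})=\bm f_e(u')\cdot\bm f_e(u)$. Put $g_i=\sigma_i'\sigma_i^{-1}$. Then $g_j^{-1}g_i$ is conjugate to $(\sigma_j'^{-1}\sigma_i')(\sigma_j^{-1}\sigma_i)^{-1}$. For independent standard Gaussian vectors $\bm J_e$, it follows that
\begin{equation}
P_K(\bm g)\propto\E_J\big[e^{S_J(\bm\sigma)}e^{S_J(\bm\sigma')}\big],\qquad
S_J(\bm\sigma)=\sum_{e=(i,j)}\bm J_e\cdot\bm f_e(\sigma_j^{-1}\sigma_i).
\end{equation}
Thus $P_K$ is a mixture of the laws $\Ov(p_J)$ with $p_J\propto e^{S_J}$. Marginals and homomorphic images of overlap laws are again overlap laws. Hence, for any ferromagnet over $\hG$, any surjective homomorphism $\varphi:\hG\to G$ and any $k$ marked vertices,
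\begin{equation}\label{eq:necessary}
\operatorname{Law}\big(\varphi(g_1),\ldots,\varphi(g_k)\big)\in\mathcal O_k(G).
\end{equation}

For $k=2$, an overlap law is determined by the law of $g_2^{-1}g_1$. The uniform distribution on a uniformly random conjugate of a subgroup $H$ is an example. It arises from $\bm\sigma=(\gamma h,\gamma)$, with $\gamma\in G$ and $h\in H$ uniform, and it gives
\begin{equation}\label{eq:subgroup}
\frac{\E\,\chi_\lambda(g_2^{-1}g_1)}{d_\lambda}=\frac{\dim\lambda^H}{d_\lambda},
\end{equation}
where $\lambda^H$ is the space of $H$-fixed vectors.

\subsection{Realizable weights}\label{sec:ops}

Call a nonzero function $F:G^k\to[0,\infty)$ \emph{realizable over $G$} if, after normalization, it is a limit of laws of the form~\eqref{eq:necessary} with distinct marked vertices. The group $\hG$, the graph and the couplings may vary along the sequence. For $k=2$, call $F$ \emph{planar} if the graphs can be chosen planar with both marked vertices on the outer face.

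We build realizable weights by products, sums and limits, as in the theories of functional clones~\cite{Clones} and universal spin models~\cite{Universal}. The following operations are available.

\paragraph{(a) Limits and marginals.} Realizability is preserved by nonzero limits, by summing over a spin, and by pushing forward along a surjection. The weight $\one\{g_2^{-1}g_1\in N\}$ is realizable for every normal subgroup $N$, as a limit of large couplings. We call it a \emph{hard constraint}.

\paragraph{(b) Products and pullbacks.} Take ferromagnets over $\hG_1\to G$ and $\hG_2\to G$. Pull both back to the fiber product $\hG_1\times_G\hG_2$, and identify some of their marked vertices. Under the uniform measure, the two components of a spin are independent given its image in $G$. The induced weights on $G$ therefore multiply, up to a constant. The product of the limits is nonzero at $(1,\ldots,1)$ by~\eqref{eq:necessary}, so products of realizable weights are realizable. Taking the second ferromagnet to have no edges shows that pullbacks along surjections are realizable too.

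\paragraph{(c) Wreath products.} Let $W$ act on a set $Y$. We write elements of $B\wr_YW$ as $(w,b)$ with $b=(b^y)_{y\in Y}\in B^Y$, and multiply them by
\begin{equation}
(w,b)(w',b')=\big(ww',\,(b^{w'y}b'^{\,y})_y\big).
\end{equation}
This group acts on $Y\times B$ by $(y,c)\mapsto(wy,b^yc)$. If $F$ is a realizable two spin weight over $B$, then
\begin{equation}\label{eq:wreath}
\one\{w_1=w_2\}\prod_{y\in Y}F(b_1^y,b_2^y)
\end{equation}
is realizable over $B\wr_YW$. Indeed, take an approximating ferromagnet over $\widehat B$, and make its graph connected by adding edges with zero coupling. Over $\widehat B\wr_YW$, impose $w_i=w_j$ on every edge and use the interaction $\one\{w=1\}\sum_yV_e(b^y)$, which is allowed by (E). The result is $|Y|$ independent copies of the original model.

\medskip
Limits, pushforwards, pullbacks and (c) preserve planarity. So does the substitution of planar weights for the edges of a planar graph whose two marked vertices lie on the outer face.

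\section{Failure of the second Griffiths inequality}\label{sec:seed}

We first find two overlap laws whose densities are negatively correlated under a simple ferromagnet. We then couple each density to a one dimensional charge.

\subsection{Warm-up: Independent quaternion bonds}\label{sec:core}

Let
\begin{equation}
T=\{\pm1,\pm\bm i,\pm\bm j,\pm\bm k,\ \tfrac12(\pm1\pm\bm i\pm\bm j\pm\bm k)\}\subset\mathbb H
\end{equation}
be the binary tetrahedral group. It acts by conjugation on the imaginary quaternions. This action is absolutely irreducible and permutes the set $\mathcal T$ of four unit vectors $(\pm\bm i\pm\bm j\pm\bm k)/\sqrt3$ with an even number of minus signs. For uniform $u\in T$, the real part $u_0$ satisfies $\E u_0^2=1/4$ and $\E u_0^4=1/8$.

Consider one bond, with spins $(x,y)\in T^2$ and weight $e^{\beta\Re(x\bar y)}$. Then $u=x\bar y$ is independent of the uniform spin $y$. Define
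\begin{equation}\label{eq:mm}
m:=\E u_0=\frac\beta4+O(\beta^3),\qquad
m':=\frac{4\E u_0^2-1}3=\frac{\beta^2}{24}+O(\beta^4).
\end{equation}
The ratio $4m'/(3m^2)$ tends to $8/9$ as $\beta\to0$. We fix $\beta>0$ so small that
\begin{equation}\label{eq:gap}
0<z:=4m'/3<m^2 .
\end{equation}

Let $O(x,y)$ be the orthogonal map $q\mapsto xq\bar y=u\,(yq\bar y)$ of $\mathbb H\cong\mathbb R^4$. Its character $4\Re x\Re y$ has norm one, so $O$ is an absolutely irreducible representation of $T^2$. Averaging over $y$ and then over $u$ gives $\E O=m\Pi$, where $\Pi$ projects onto $1\in\mathbb H$.

For the second moment, put $\Omega=\bm i\otimes\bm i+\bm j\otimes\bm j+\bm k\otimes\bm k$ and introduce the orthonormal vectors
\begin{equation}
\xi_0=\frac{1\otimes1+\Omega}2,\qquad\xi_1=\frac{3(1\otimes1)-\Omega}{\sqrt{12}} .
\end{equation}
The average over $y$ projects onto their span. The average over $u$ fixes $\xi_0$ and sends $1\otimes1=(\xi_0+\sqrt3\,\xi_1)/2$ to $\E(u\otimes u)=(\xi_0+m'\sqrt3\,\xi_1)/2$. Hence
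\begin{equation}\label{eq:OO}
\E(O\otimes O)=\xi_0\xi_0^{\sf T}+m'\,\xi_1\xi_1^{\sf T}.
\end{equation}

Now let $\mu$ be the law of $n$ independent bonds, and let $\bm O=\bigotimes_{a=1}^nO(x_a,y_a)$. For real $c$, set
\begin{equation}
v_c=\frac14\sum_{e\in\mathcal T}(1+ce)^{\otimes n}.
\end{equation}
These vectors are fixed by the diagonal subgroup of $T^{2n}$. Take $v=v_1$ and $v'=\int v_c\,\nu(dc)$, where $\nu$ is a finitely supported signed measure of total mass one, to be chosen below. Define
\begin{equation}
f=\langle v,\bm Ov\rangle,\qquad f'=\langle v',\bm Ov'\rangle .
\end{equation}
Both vectors have coefficient one on $1^{\otimes n}$, so $\E_\mu f=\E_\mu f'=m^n$.

The inner products of $(1+e)\otimes(1+ce')$ with $\xi_0$ and $\xi_1$ are $(1+t)/2$ and $(3-t)/\sqrt{12}$, where $t=c\,e\cdot e'$. Therefore~\eqref{eq:OO} gives
\begin{equation}\label{eq:ff}
\E_\mu(ff')=\sum_{l=0}^n\binom nl\frac{m'^{\,n-l}}{4^l\,12^{n-l}}\;\Lambda\big[(1+t)^l(3-t)^{n-l}\big]^2 ,
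\end{equation}
where $\Lambda$ is the linear functional on polynomials given by
\begin{equation}
\Lambda[t^s]=M_s\int c^s\,\nu(dc),\qquad
M_s=\frac1{16}\sum_{e,e'\in\mathcal T}(e\cdot e')^s=\frac{1+3(-1/3)^s}4 .
\end{equation}
The number $M_s$ vanishes only for $s=1$, and the moments of $\nu$ of orders $1,\ldots,n$ can be prescribed freely. On polynomials of degree at most $n$, we can thus choose any $\Lambda$ with $\Lambda[1]=1$ and $\Lambda[t]=0$. We take
\begin{equation}
\Lambda[P]=P(-1)+\frac{dP}{dt}(-1).
\end{equation}
Only $l=0$ and $l=1$ survive in~\eqref{eq:ff}, and we obtain
\begin{equation}\label{eq:core}
\boxed{\operatorname{Cov}_\mu(f,f')=\Big(1-\frac n4\Big)^2z^n+\frac n4\,z^{n-1}-m^{2n}.}
\end{equation}
By~\eqref{eq:gap}, this is negative for large $n$. Fix such an $n$.

For small $\epsilon>0$, the function $1+\epsilon f$ is the density of an invariant distribution relative to the uniform measure on $T^{2n}$. By Schur orthogonality, its overlap law has density $1+\epsilon^24^{-n}\|v\|^2f$. The same holds for $f'$. We approximate the two invariant distributions by invariant distributions $p,p'$ with rational probabilities. The densities $D,D'$ of $\Ov(p)$ and $\Ov(p')$ then satisfy
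\begin{equation}\label{eq:DD}
\operatorname{Cov}_\mu(D,D')<0 .
\end{equation}

\subsection{Overlap laws from two stars}\label{sec:stars}

Let $W$ act on nonempty sets $R,X_1,\ldots,X_k$, and let $x_a:R\to X_a$ be equivariant maps. We regard the $X_a$ as disjoint. The associated \emph{star weight}, with center $w_0$ and leaves $w_1,\ldots,w_k$, is
\begin{equation}\label{eq:star}
S(w_0;w_1,\ldots,w_k)=\sum_{r\in R}\prod_{a=1}^k\one\{w_ax_a(r)=w_0x_a(r)\}.
\end{equation}

Let $p_1,\ldots,p_J$ be invariant distributions on $G^k$ with rational probabilities. Choose disjoint sets $Y_1,\ldots,Y_J$ of a common size $N$, with union $Y$, and maps $\sigma_a:Y\to G$ such that $(\sigma_1,\ldots,\sigma_k)$ sends the uniform measure on $Y_j$ to $p_j$. By invariance, every fiber of $\sigma_a$ in $Y_j$ has size $N/|G|$. Put
\begin{equation}
\Sigma=\prod_j\operatorname{Sym}(Y_j),\qquad W=G\times\Sigma .
\end{equation}
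An element $(\gamma,\alpha)\in W$ acts on points $y\in Y$ through $\alpha$. It acts on tables $t:Y\to G$ by $t\mapsto\gamma\,t(\alpha^{-1}\,\cdot\,)$. We define two stars.
\begin{itemize}
\item The \emph{table star} $S_{\rm tab}$ has $R=W$ and $x_a(h)=h\sigma_a$.
\item The \emph{point star} $S_{\rm pt}$ has $R=Y$ and $x_a(y)=y$. It depends only on the $\Sigma$ components of the spins.
\end{itemize}
Writing $w_a=(\gamma_a,\alpha_a)$, we claim that
\begin{equation}\label{eq:twostar}
\boxed{\sum_{w_0,\widetilde w_0}\ \sum_{\alpha_1,\ldots,\alpha_k}S_{\rm tab}(w_0;\bm w)\,S_{\rm pt}(\widetilde w_0;\bm w)\ \propto\ \sum_{j=1}^J\Ov(p_j)(\gamma_1,\ldots,\gamma_k).}
\end{equation}

To see this, expand both stars and put $h'=w_0h$ and $y'=\widetilde w_0y$. Up to a constant multiplicity, we are summing over $h,h'\in W$ and over pairs $y,y'$ in a common $Y_j$. Set $\omega=h^{-1}y$ and $\omega'=h'^{-1}y'$. The constraints at leaf $a$ say that $h'^{-1}w_ah=(\gamma,\alpha)$ satisfies
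\begin{equation}
\sigma_a(\alpha\,\cdot\,)=\gamma\,\sigma_a(\,\cdot\,),\qquad\alpha\omega=\omega'.
\end{equation}
These conditions force $\gamma=\sigma_a(\omega')\sigma_a(\omega)^{-1}$. The permutation $\alpha$ must map each fiber onto a prescribed fiber and one point onto a prescribed point. The number of such permutations is the constant $((N/|G|)!)^{J|G|}\,|G|/N$.

Consequently,
\begin{equation}
\gamma_a=\big(\gamma_{h'}\sigma_a(\omega')\big)\big(\gamma_h\sigma_a(\omega)\big)^{-1},
\end{equation}
where $\gamma_h,\gamma_{h'}$ are the $G$ components of $h,h'$. Here $j$ is uniform, and $\omega,\omega'$ are independent and uniform in $Y_j$. Invariance of $p_j$ now gives~\eqref{eq:twostar}.

\subsection{Two negatively correlated charges}\label{sec:probe}

A star weight appears at leading order in a weakly coupled ferromagnet. Use the group $(\Z_2\wr_XW)\times\Z_2$, where $X=\bigsqcup_aX_a$, and write a spin as $(w,s,\tau)$ with $s^x,\tau\in\{\pm1\}$. Take vertices $0,0',1,\ldots,k$ and impose $w_0=w_{0'}$. For $x\in X_a$, abbreviate $I_x=\one\{w_ax=w_0x\}$.

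On the \emph{spokes} $(0,a)$ and $(0',a)$, put the interactions
\begin{equation}\label{eq:spoke}
\kappa\sum_{x\in X_a}I_x\,s_0^xs_a^x,\qquad\kappa\sum_{x\in X_a}I_x\,s_{0'}^xs_a^x .
\end{equation}
Each is $\kappa$ times the character of a signed permutation representation. On the \emph{central edge} $(0,0')$, put
\begin{equation}
\kappa^{k+1}\,\tau_0\tau_{0'}\,U,\qquad U=\sum_{r\in R}\prod_{a=1}^ks_0^{x_a(r)}s_{0'}^{x_a(r)},
\end{equation}
which is allowed by (E).

Averaging over $s_a^x$ gives the factor $\cosh^2(\kappa I_x)+s_0^xs_{0'}^x\sinh^2(\kappa I_x)$. The central edge gives $\cosh(\kappa^{k+1}U)+\tau_0\tau_{0'}\sinh(\kappa^{k+1}U)$. After averaging over all the variables $s$, the weight is therefore
\begin{equation}\label{eq:weakstar}
1+O(\kappa^2)+\tau_0\tau_{0'}\,\kappa^{3k+1}\big[S+O(\kappa^2)\big],
\end{equation}
where the error terms do not depend on the variables $\tau$.

Apply this to the two stars of the distribution $p$ in~\eqref{eq:DD}, with $G=T$ and $k=2n$. We build the table star over $T\times\Sigma$ and the point star over $\Sigma$, with separate variables $s$. Introduce two new marked vertices. Use three hard constraints on $\tau$, called \emph{wires}, to connect the two central edges in series between the marked vertices.

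From now on, $\tau$ denotes the product of the $\tau$ components at the marked vertices. Averaging over the middle wire multiplies the even parts of the two weights~\eqref{eq:weakstar}, and separately their odd parts. We then average over the centers and over the $\Sigma$ components of the leaves. By~\eqref{eq:twostar}, the result is a weight
\begin{equation}
A_\kappa+\tau B_\kappa,\qquad A_\kappa\to1,\qquad B_\kappa/\epsilon_\kappa\to D\qquad(\kappa\to0),
\end{equation}
for some numbers $\epsilon_\kappa>0$. Here $A_\kappa$ and $B_\kappa$ are functions on $T^{2n}$.

Repeat the construction for $p'$, with its own group $\Sigma'$, centers, variables $s$ and Ising component $\tau'$. Use the same leaves and the same marked vertices. Finally, add the $n$ bonds of Sec.~\ref{sec:core} between the leaves. The total weight is $\mu\,(A_\kappa+\tau B_\kappa)(A'_\kappa+\tau'B'_\kappa)$, so
\begin{equation}
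\frac{\operatorname{Cov}(\tau,\tau')}{\epsilon_\kappa\epsilon'_\kappa}
=\frac{\E_\mu(B_\kappa B'_\kappa)\,\E_\mu(A_\kappa A'_\kappa)-\E_\mu(B_\kappa A'_\kappa)\,\E_\mu(A_\kappa B'_\kappa)}{\epsilon_\kappa\epsilon'_\kappa\,[\E_\mu(A_\kappa A'_\kappa)]^2}
\longrightarrow\operatorname{Cov}_\mu(D,D')<0 .
\end{equation}
In Appendix~\ref{app:planar}, we make the graph planar without changing the law of $(\tau,\tau')$. Since the inequality is strict, we may fix a small $\kappa$ and replace the hard constraints by large finite couplings. This proves the following.

\begin{frm-thm}[Failure of the second Griffiths inequality]\label{th:seed}
There are a finite group $\hG$, two homomorphisms $\tau,\tau':\hG\to\{\pm1\}$, and a ferromagnet over $\hG$ on a planar graph with vertices $1,2$ on the outer face, such that $u=g_2^{-1}g_1$ satisfies
\begin{equation}\label{eq:seed}
\E[\tau(u)\tau'(u)]<\E[\tau(u)]\;\E[\tau'(u)].
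\end{equation}
\end{frm-thm}

\section{Completeness of the higher Nishimori representation}\label{sec:complete}

\subsection{From negative correlation to exclusion}\label{sec:exclusion}

Let $W$ act by automorphisms on an Abelian group $A$, and write elements of $W\ltimes A$ as $wa$. Let $(L_r)_{r\in R}$ be subgroups of $A$, indexed by a nonempty $W$-set, with $wL_r=L_{wr}$. We show that
\begin{equation}\label{eq:exclusion}
\one\{w_1=w_2\}\sum_{r\in R}\one\{a_1-a_2\in L_r\}
\end{equation}
is a planar realizable weight over $W\ltimes A$. The exponential of the sum is realizable by (E). The task is to remove the terms in which several constraints are imposed at once.

For the pair of Theorem~\ref{th:seed}, the inequality~\eqref{eq:seed} is equivalent to
\begin{equation}
\zeta:=\frac{\Pr(\tau=\tau'=1)}{\Pr(\tau=1)\Pr(\tau'=1)}<1 .
\end{equation}
Using operation (c), place independent copies of this pair between the two marked vertices. Index them by the $W$-set of triples $(r,r',l)$, where $r\neq r'$ and $1\leq l\leq N$. Let $E_r$ be the event that
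\begin{equation}
\tau_{(r,r',l)}=\tau'_{(r',r,l)}=1\qquad\text{for all }r'\neq r\text{ and all }l .
\end{equation}
These events have a common probability $\theta>0$. For $R'\subseteq R$, their intersection constrains both members of exactly $N|R'|(|R'|-1)$ pairs. Hence
\begin{equation}\label{eq:Er}
\Pr\Big(\bigcap_{r\in R'}E_r\Big)=\theta^{|R'|}\,\zeta^{N|R'|(|R'|-1)}.
\end{equation}

Put $I_r=\one\{a_1-a_2\in L_r\}$. For $M>0$, add an edge between the marked vertices with weight
\begin{equation}
\prod_{r\in R}\Big(1+\frac M\theta\,\one_{E_r}I_r\Big)=\exp\Big[\log\Big(1+\frac M\theta\Big)\sum_{r\in R}\one_{E_r}I_r\Big].
\end{equation}
This is allowed by (E), because the functions $\one_{E_r}I_r$ are indicators of subgroups of an Abelian normal subgroup and are permuted by $W$. Summing over the pairs and using~\eqref{eq:Er} gives
\begin{equation}
\sum_{R'\subseteq R}M^{|R'|}\,\zeta^{N|R'|(|R'|-1)}\prod_{r\in R'}I_r\ \xrightarrow{\ N\to\infty\ }\ 1+M\sum_{r\in R}I_r .
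\end{equation}
Dividing by $M$ and letting $M\to\infty$ yields~\eqref{eq:exclusion}. All the steps preserve planarity.

\subsection{Realization of every overlap law}

We can now realize the star weight~\eqref{eq:star} itself. Use the group $\Z_q\wr_XW$, with $X=\bigsqcup_aX_a$, and again take vertices $0,0',1,\ldots,k$. Between $0$ and $0'$, place
\begin{equation}\label{eq:gate}
q^k\,\one\{w_0=w_{0'}\}\sum_{r\in R}\prod_{a=1}^k\one\big\{b_0^{x_a(r)}=b_{0'}^{x_a(r)}\big\},
\end{equation}
which has the form~\eqref{eq:exclusion}. On the edge $(0,a)$, and likewise on $(0',a)$, place
\begin{equation}
\prod_{x\in X_a}\big(1+q^{3/4}\,I_x\,\one\{b_0^x=b_a^x\}\big),\qquad I_x=\one\{w_ax=w_0x\}.
\end{equation}
Its logarithm is a positive multiple of the permutation character of $X_a\times\Z_q$.

Fix one term $r$ of~\eqref{eq:gate} and average over all the variables $b$. Different coordinates $x$ are independent. Each of the $k$ coordinates $x=x_a(r)$, together with one factor of $q$, contributes
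\begin{equation}
1+I_x\,(2q^{-1/4}+q^{1/2}).
\end{equation}
Every other coordinate contributes $(1+I_xq^{-1/4})^2$. After division by $q^{k/2}$, the total converges to $S$ as $q\to\infty$. Thus every star weight is realizable.

By~\eqref{eq:twostar} and operations (a) and (b), every mixture $J^{-1}\sum_j\Ov(p_j)$ with rational invariant $p_j$ is realizable. Such mixtures are dense in $\mathcal O_k(G)$.

For $k=2$, each star is a quadrilateral with the diagonal $(0,0')$, and the two stars are connected in parallel between the leaves. The construction is then planar, and Appendix~\ref{app:planar} places it in the square lattice. Together with~\eqref{eq:necessary}, this proves our main result.

\begin{frm-thm}[Completeness]\label{th:complete}
Let $G$ be a finite group and $k\geq1$. Consider all ferromagnets on finite graphs, with $k$ distinct marked vertices, over all finite groups $\hG$ with a surjective homomorphism $\varphi:\hG\to G$. Then
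\begin{equation}
\boxed{\overline{\big\{\operatorname{Law}(\varphi(g_1),\ldots,\varphi(g_k))\big\}}=\mathcal O_k(G).}
\end{equation}
For $k=2$, it suffices to use finite pieces of the square lattice with edge dependent couplings $K_{e,\rho}\geq0$.
\end{frm-thm}

Consequently, a non-strict inequality between continuous functions of the correlators of $G$ holds in all these ferromagnets if and only if it holds for all overlap laws. By~\eqref{eq:HN}, the same is true for the learning correlators on the higher Nishimori manifold. The passage to extensions is essential: for Abelian $G$, ferromagnets over $G$ itself obey Ginibre's inequality.

\subsection{Examples}

Every overlap law satisfies $Q_\lambda\geq0$, by~\eqref{eq:HN} and Theorem~\ref{th:complete}. The probabilities obtained from the $Q_\lambda$ by Fourier inversion must also be nonnegative. In two examples, we show that nothing else is required.

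\subsubsection{$G=\Z_2\times\Z_2$}

For the three nontrivial charges $a$, $b$ and $c=a\otimes b$, the conditions are
\begin{equation}\label{eq:poly}
Q_c\geq\max\{0,\ Q_a+Q_b-1\}\qquad\text{and its cyclic permutations}.
\end{equation}
This polytope has vertices $(0,0,0)$, $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,1)$. They are the values~\eqref{eq:subgroup} for the five subgroups. Thus~\eqref{eq:poly} is exactly the closure of the region attained in extensions of $G$. It contains $(\frac12,\frac12,0)$, whereas~\eqref{eq:EH} would require $Q_c\geq\frac14$.

\subsubsection{$G=S_3$}

Let $B$ be the sign charge and $C$ the two dimensional charge. The conditions are
\begin{equation}
0\leq Q_B\leq1,\qquad0\leq Q_C\leq\frac{1+Q_B}2 .
\end{equation}
The vertices $(Q_B,Q_C)=(0,0),(1,0),(0,\frac12),(1,1)$ come from the subgroups $S_3$, $\Z_3$, $\Z_2$ and $\{1\}$. The whole quadrilateral is therefore approached in extensions of $S_3$. The best universal replacement for $Q_B\geq Q_C$ is $Q_B\geq\max\{0,2Q_C-1\}$.

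\section{Learning phases on the square lattice}\label{sec:lattice}

So far the group and the graph have varied together. We now fix both the group and a periodic pattern of couplings, and let the distance grow.

Let $F$ be a planar realizable weight over a group $W$. We can place a finite approximation to $F$ on each edge of a coarse lattice $\ell\Z^2$, as explained in Appendix~\ref{app:planar}. This gives a periodic nearest neighbor ferromagnet on $\Z^2$ over an extension of $W$. The $W$ components of the spins on $\ell\Z^2$ then form exactly a nearest neighbor model, with an edge weight as close to $F$ as we wish. Below we work on tori of side $\ell L$, with $L\geq8$ even, and $|i-j|$ is the distance on the torus.

\subsection{Learnable charges without a fusion hierarchy}

Let $H\leq G$, $X=G/H$ and $W=\Z_q\wr_XG$. For spins $g=(w,b)$, consider
\begin{equation}\label{eq:F0}
F_0(g_i,g_j)=\sum_{x\in X}\one\{w_ix=w_jx,\ b_i^x=b_j^x\}.
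\end{equation}
This is $1/q$ times the number of fixed points of $g_j^{-1}g_i$ on $X\times\Z_q$. It is proportional to the overlap law associated with a point stabilizer, so it is planar and realizable. The same holds for $F_0+\epsilon/2$. For any $\epsilon>0$, we can thus arrange that the coarse model has an edge weight
\begin{equation}\label{eq:Feps}
F=F_0+F_*,\qquad0\leq F_*\leq\epsilon .
\end{equation}

The weight~\eqref{eq:F0} makes each edge choose one color $x\in X$. A cycle of a single color contains a redundant constraint on $b$ and gains a factor $q$. For large $q$, one color therefore occupies most edges. The point $w_ix$ is then nearly constant in space, while $w_i$ remains disordered within the corresponding coset of a conjugate of $H$. Appendix~\ref{app:peierls} turns this into a proof of the following.

\begin{frm-thm}[A learning phase for every subgroup]\label{th:phase}
Let $H$ be a subgroup of a finite group $G$, and let $\delta>0$. There are a finite extension $\hG\to G$, an integer $\ell$, constants $C,c>0$, and finite $\ell\Z^2$-periodic couplings $K_{e,\rho}=\Delta_{e,\rho}\geq0$ for $D(\hG)$ on the square lattice, with the following property. On every torus of side $\ell L$ with $L\geq8$ even, for all distinct sites $i,j$ of $\ell\Z^2$ and all $\lambda\in\operatorname{Irr}(G)$,
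\begin{equation}\label{eq:order}
\Big|Q_\lambda(i,j)-\frac{\dim\lambda^H}{d_\lambda}\Big|\leq\delta ,
\end{equation}
and
\begin{equation}\label{eq:decay}
Q_\lambda(i,j)\leq Ce^{-c|i-j|}\qquad\text{if }\lambda^H=0 .
\end{equation}
\end{frm-thm}

For small $\delta$, the learnable charges of $G$ are exactly those with $\lambda^H\neq0$. These are the electric charges that condense at the boundary of $D(G)$ labeled by $H$~\cite{BSW}.

For $G=S_3$ and $H=\Z_2$, we have $Q_C\geq\frac12-\delta$ at all distances, while $Q_B$ decays exponentially although $B$ occurs in $C\otimes C$. For the dihedral group of order eight and $H$ generated by a reflection, the two dimensional charge is learnable together with only one of the three nontrivial Abelian charges. Both relations in~\eqref{eq:EH} thus fail at long distances in the corresponding extensions.

\subsection{Loss of learnability at stronger coupling}

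Take $W=\Z_2\times\Z_q$, with spins $(s,b)$. The weight
\begin{equation}
\one\{s_i=s_j\}+\sqrt q\;\one\{b_i=b_j\}
\end{equation}
is planar and realizable, since it is a nonnegative combination of subgroup indicators. In parallel with its approximation, put one ordinary edge with weight $1+v\,\one\{b_i=b_j\}$. The couplings on this edge increase with $v\geq0$.

We push forward to $\Z_2$ before forming the coarse lattice. The coarse model is then an Ising model, with coupling $J(v)$ arbitrarily close to the solution of
\begin{equation}
e^{2J(v)}=1+\frac{q+v}{\sqrt q\,(1+v)} .
\end{equation}
As $q\to\infty$, we have $J(0)\to\infty$ and $J(q)\to0$. Fix a large $q$ and an approximation that is accurate for both values of $v$. The usual Peierls and high temperature bounds for the Ising model, together with~\eqref{eq:HN}, give the following.

\begin{frm-thm}[Stronger couplings can destroy learnability]\label{th:reentrant}
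For every $\delta>0$, there are a finite group $\hG$, a charge $s:\hG\to\{\pm1\}$, an integer $\ell$, constants $C,c>0$, and two finite $\ell\Z^2$-periodic families of couplings $0\leq K_{e,\rho}\leq K'_{e,\rho}$ with the following property. On the tori above, for all sites $i,j$ of $\ell\Z^2$,
\begin{equation}
Q_s(i,j)\geq1-\delta\quad\text{at }(K,\Delta)=(K,K),\qquad
Q_s(i,j)\leq Ce^{-c|i-j|}\quad\text{at }(K',K').
\end{equation}
\end{frm-thm}

At fixed deformation, a more precise measurement cannot reduce $Q_s$. The loss in Theorem~\ref{th:reentrant} is caused by the accompanying increase of the deformation.

\section{Outlook}\label{sec:outlook}

We have shown that ferromagnets over finite extensions of a group approximate every replica overlap law of that group. Any inequality that is stronger than the overlap representation must therefore use further information about the group, the graph or the interactions. The normal subgroup condition of~\cite{EH} is one such input. Without it, periodic models on the square lattice can violate both fusion closure and monotonicity of long range learnability.

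The groups produced by the proof are very large, and we have not tried to reduce them. It remains to characterize the finite groups for which the second Griffiths inequality holds. Our results do not decide this for any familiar small group, or for a compact Lie group such as $SU(2)$. They also leave open whether fusion closure can fail when the same interaction is used on every edge.

\appendix

\section{Planar embedding}\label{app:planar}

\subsection{Removal of crossings}

We show that the network of Sec.~\ref{sec:probe} can be made planar. Its group is
\begin{equation}
\hG=\big[\Z_2\wr_Z(T\times\Sigma\times\Sigma')\big]\times\Z_2\times\Z_2 ,
\end{equation}
where $Z$ is the disjoint union of the sets $X_a$ of all four stars. Each star has a \emph{base group}. It is $T\times\Sigma$ or $T\times\Sigma'$ for a table star, and $\Sigma$ or $\Sigma'$ for a point star. A spoke to leaf $a$ depends only on the quotient of $\hG$ formed by the base group and the signs indexed by its own set $X_a$. A wire depends only on one of the last two factors.

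Place the leaves on a horizontal line, so that each quaternion bond is a segment between consecutive leaves. Put the centers of the table star of $p$ and the point star of $p'$ above the line. Put the centers of the other two stars below it. Draw the spokes as straight segments, and choose the central edges short, horizontal and uncrossed.

Put the marked vertices far to the left and right. Draw the three $\tau$ wires as disjoint arcs avoiding the bonds and central edges, and do the same for the $\tau'$ wires. We may assume that at most two edges pass through any crossing. There are three kinds of crossing:
\begin{enumerate}
\item a wire and a spoke, or a $\tau$ wire and a $\tau'$ wire;
\item spokes of two different stars on the same side of the line;
\item spokes $(0,a)$ and $(0',a')$ of the same star, with $a\neq a'$.
\end{enumerate}

Insert a new vertex at each crossing. On each spoke, keep the interaction only on the last segment, which ends at the leaf. On all its other segments, impose equality in the quotient used by that spoke. Impose the constraint of each wire on all of its segments.

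At a new vertex, the images of the spin in two quotients are now prescribed. In cases 1 and 2, $\hG$ maps onto the direct product of these quotients. In case 3, it maps onto their fiber product over the base group, and the prescribed base components agree because $w_0=w_{0'}$. In every case, the number of allowed spins at the new vertex is a positive constant. Summing over the new vertices returns the original weight times a constant, as required.

\subsection{Embedding in the square lattice}

Consider a planar ferromagnet with two marked vertices on the outer face, and a surjection $\varphi:\hG\to W$. Attach a new marked vertex to each old one by the interaction $K\one\{\varphi(g)=\varphi(g')\}$. The induced weight then depends only on the $W$ components of the new marked spins. For large $K$, it is close to the original projected weight.

Draw this graph inside a square whose diagonal is an edge of the coarse lattice, with the marked vertices at the ends of that edge. On a sufficiently fine grid, the vertices can be represented by disjoint connected sets of sites, and the edges by internally disjoint lattice paths between them.

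Put the original interaction on one edge of each path. Put $K\one\{g=g'\}$ on the remaining edges of the paths and inside the connected sets. Set all other couplings to zero. As $K\to\infty$, the induced weight converges to that of the planar graph.

These squares tile the plane, and different copies of the graph share only marked vertices. Summing over all the other spins gives exactly the coarse nearest neighbor model used in Sec.~\ref{sec:lattice}.

\section{Proof of Theorem~\ref{th:phase}}\label{app:peierls}

We study the model with edge weight~\eqref{eq:Feps} on the $L\times L$ torus, taking $\epsilon\leq1$. Both $F_0$ and $F_*$ are symmetric class functions of $g_j^{-1}g_i$, by~\eqref{eq:necessary}. The use of a large entropy in chessboard estimates follows~\cite{KoSh}.

\subsection{Bad plaquettes are rare}

Give each edge a label in $X\cup\{*\}$. A label $x\in X$ has weight $\one\{g_i(x,0)=g_j(x,0)\}$, and the label $*$ has weight $F_*$. Summing over labels recovers the model. Call a plaquette \emph{good} if its four edges have the same label $x\in X$, which we call its color. Otherwise call it \emph{bad}.

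The joint measure is reflection positive across lattice lines, since the two halves of the torus are independent mirror images given the spins and labels on the lines. For a pattern $\pi$ of four labels, let $\mathfrak z(\pi)^{L^2}$ be the probability that the whole torus is tiled by successive reflections of $\pi$. The chessboard estimate~\cite{FILS,Biskup} states that prescribed patterns $\pi_1,\ldots,\pi_t$ on distinct plaquettes have joint probability at most $\prod_s\mathfrak z(\pi_s)$.

Using one color on all edges and $w_i=1$ at all sites shows that the partition function is at least $q^{(|X|-1)L^2}$. In a tiled configuration, the labels are constant on four classes of edges: even rows, odd rows, even columns and odd columns.

If $\pi$ contains $*$, then at least $L^2/2$ edges have weight at most $\epsilon$. Since $|W|=|G|q^{|X|}$, we get $\mathfrak z(\pi)\leq|G|\,q\sqrt\epsilon$.

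Suppose instead that $\pi$ contains at least two colors and no $*$. The number of allowed fields $b$ is $q^{|X|L^2-\varrho}$, where $\varrho$ is the sum over colors of the number of edges in a spanning forest of that color. Merging colors cannot increase $\varrho$, so it is enough to consider two colors.
\begin{itemize}
\item If one class differs from the other three, then $\varrho=\frac32L^2-\frac12L-1$.
\item If the rows differ from the columns, then $\varrho=2L^2-2L$.
\item If each color has one class of rows and one of columns, then $\varrho=\frac32L^2-2$.
\end{itemize}
In each case $\varrho\geq\frac54L^2$, and so $\mathfrak z(\pi)\leq|G|\,q^{-1/4}$.

Summing over patterns, we conclude that any $t$ given plaquettes are all bad with probability at most $\eta^t$, where
\begin{equation}\label{eq:peierls}
\eta=(|X|+1)^4\,|G|\,\max\{q^{-1/4},\ q\sqrt\epsilon\}.
\end{equation}
We can make $\eta$ arbitrarily small by choosing first $q$ and then $\epsilon$. Below, bad plaquettes count as connected when they share a vertex. The number of connected sets of $t$ plaquettes containing a given one is at most $C_0^t$, for an absolute constant $C_0$.

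\subsection{Derivation of~\eqref{eq:order}}

Let $\mathcal E$ be the event that all plaquettes touching $i$ or $j$ are good and are joined by a chain of good plaquettes sharing edges. If $\mathcal E$ fails, there is a connected set of bad plaquettes that touches or surrounds $i$ or $j$, or winds around the torus. Such a set of size $t$ comes within distance $t$ of $i$ or $j$. By~\eqref{eq:peierls},
\begin{equation}
\Pr(\mathcal E^c)\leq\sum_{t\geq1}2(2t+2)^2(C_0\eta)^t\leq\frac\delta2
\end{equation}
for small $\eta$.

On $\mathcal E$, the chain has a single color $x$, so $w_ix=w_jx$. Condition on the labels and on all spins except $g_i$. The four edges at $i$ prescribe only $g_i(x,0)$. Therefore $w_j^{-1}w_i$ is uniform on the stabilizer $H_x$, which is conjugate to $H$, and the conditional mean of $\chi_\lambda$ is $\dim\lambda^H$. Together with~\eqref{eq:HN}, this proves~\eqref{eq:order}.

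\subsection{Derivation of~\eqref{eq:decay}}

Let $r\geq2$ be the distance between $i$ and $j$ in the maximum norm of the coarse torus. Let $\mathcal B$ be the box of radius $\lfloor r/2\rfloor$ around $i$. Call a connected vertex set $U$, with $i\in U\subseteq\mathcal B$, \emph{admissible} if every plaquette having vertices both inside and outside $U$ is good.

The site $i$, together with the vertices of all bad plaquettes connected to it, forms an admissible set whenever it fits in $\mathcal B$. An admissible set therefore exists except with probability at most $4(C_0\eta)^{\lfloor r/2\rfloor}$.

Unions of admissible sets are admissible, so there is then a largest one, which we call $U$. Filling a hole preserves admissibility, so the complement of $U$ is connected. The edges leaving $U$ thus cross a single dual circuit. Consecutive plaquettes on this circuit are good and share an edge, so they have a common color $x$.

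Condition on $U$ and $x$, and take $h\in H_x$. Multiply every spin in $U$ on the right by $(h,0)\in W$. On edges with both ends in $U$, replace each label $y\in X$ by $h^{-1}y$ and leave $*$ unchanged. This bijection preserves the weights of the edges inside $U$. It also preserves the weights of the edges leaving $U$, since $(h,0)$ fixes $(x,0)$.

The bijection does not change the labels of any plaquette with a vertex outside $U$. Indeed, such a plaquette is either disjoint from $U$ or has color $x$. Admissibility of $U$ and of all its supersets is therefore unchanged, and the conditional law is invariant.

Averaging over $h\in H_x$ replaces $D^\lambda(w_j^{-1}w_i)$ by its product with the projector onto $\lambda^{H_x}$. If $\lambda^H=0$, the conditional mean of $\chi_\lambda$ vanishes. By~\eqref{eq:HN},
\begin{equation}
Q_\lambda(i,j)\leq4(C_0\eta)^{\lfloor r/2\rfloor},
\end{equation}
which proves~\eqref{eq:decay}.

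\end{document}
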